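# The optimal silent region in LQG scheduling is a union of Gramian ellipsoids, up to a factor of five

Claude

*Autonomous unpublished manuscript*

**Abstract.** When communication is costly, a networked control system needs a rule that tells the sensor when to transmit. This article determines the shape of the optimal rule up to universal constants. The setting is a linear time-invariant Gaussian plant whose noise affects an average quadratic cost, with a lossless channel, a fixed price per packet, and a receiver that uses linear prediction and certainty equivalence control. For every dimension and every system matrix, the region in which the optimal scheduler stays silent contains a union of finite-horizon observability Gramian ellipsoids and is contained in five times that union. Along each ray, the optimal law has a threshold structure up to a factor $\sqrt3$. An explicit formula, which needs no dynamic programming, gives the levels of the ellipsoids within a factor 220. For any fixed dilation above five, it suffices to use a number of ellipsoids logarithmic in the ratio of the price to the optimal scheduling cost. This order is necessary in the worst case, even for diagonal stable plants. Finally, evaluating the optimal law exactly is PSPACE-hard when the dimension is part of the input.

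## I. Introduction

In a networked control system (NCS), each packet sent from the sensor to the controller improves regulation and consumes a communication resource. For a linear Gaussian plant under certainty equivalence control, this tradeoff is a Markov decision process (MDP) whose state is the mismatch between the local and remote estimates [1]–[3]. The optimal scheduler transmits when the value of information (VoI) is nonnegative.

The VoI is defined through a Bellman equation on $\mathbb R^n$, so this description does not reveal which mismatches are worth a packet. Wang and Hirche [1] sought an explicit answer. They stated that, for a diagonalizable system matrix, the VoI is quasi-convex and the optimal law compares one quadratic form with a threshold.

We show that no single convex test describes the optimal law in general, even up to a constant dilation. A family of quadratic tests does. For each horizon $T$, compare the cost that the present mismatch would generate in $T$ noise-free steps with a scalar threshold $\eta_T$, and transmit when all these thresholds are reached. This rule locates the optimal boundary within a factor of five in every direction.

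### A. Related works

Exact threshold results are known for first-order systems [4] and for vector systems with rotational symmetry [5]. For continuous-time integrators, the optimal region is an ellipsoid [6], [7]. For other second-order systems, Thelander Andrén et al. [7] find nonconvex regions numerically. They leave open a closed form for general dynamics and ask whether the region is always star-shaped.

A second line of work designs suboptimal triggers. Cogill et al. [8] obtain a factor-six cost guarantee for a class of systems, and Li and Lemmon [9] give cost bounds that cover unstable systems. Families of quadratic forms are used to bound finite-horizon value functions in [10], [11], and rollout triggers [3], [12] rest on similar comparisons. The inner inclusion of our Theorem 1 follows this known idea. The new part is the converse: outside a fixed dilation of the inner region, no adaptive continuation makes silence worthwhile. To our knowledge, no such dimension-free description of the optimal region was available for general dynamics.

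PSPACE-hardness is classical for partially observed finite MDPs [13]. Our hardness result concerns a fully observed linear Gaussian model in which the only decision is whether to reset the state.

### B. Our contributions

We work in the model of Section II and assume only that the price is positive and that the noise affects the cost.

1. We bound the VoI on both sides by infima of Gramian forms. This determines the silent region within a dilation factor less than five (Sec. III-B).
2. We prove a threshold structure along every ray, up to a factor $\sqrt3$ (Sec. III-C).
3. We give explicit thresholds that are accurate within a factor 220 (Sec. III-D).
4. We determine the worst-case order of the number of convex tests needed for a given dilation above five (Sec. III-E).
5. We prove that the exact decision is PSPACE-hard for diagonal stable plants of unrestricted order (Sec. III-F).

### C. Outlines

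Section II states the model. Section III contains the results, Section IV gives two analytical examples, and Section V concludes. Two constructions are proved in the Appendix.

**Notations:** Write $a^+=\max(a,0)$ and $a^-=(-a)^+$. Euler's number is $\mathrm e$, and $|\cdot|$ is the Euclidean norm. The expectation of $Y$ restricted to an event $\mathcal B$ is $\mathbf E[Y;\mathcal B]$. For a set $\mathcal U$, let $\kappa\mathcal U=\{\kappa z:z\in\mathcal U\}$. Ellipsoids may be degenerate. Sums over $k<T$ start at $k=0$. Stopping times are bounded and at least one.

## II. Preliminaries

### A. System model

The plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,$$
with $x_k\in\mathbb R^n$ and independent white Gaussian noises of covariances $W,V\succeq0$. The regulation cost per step is $x_k^\top Qx_k+u_k^\top Ru_k$, where $Q\succeq0$ and $R\succ0$. As in [1], $(A,B)$ is controllable, $(A,C)$ is observable and $(A,Q^{1/2})$ is detectable. Let $S\succeq0$ solve
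$$S=Q+A^\top SA-\Sigma,\qquad \Sigma=A^\top SB(R+B^\top SB)^{-1}B^\top SA. \tag{1}$$

### B. Network model

The sensor runs a steady-state Kalman filter. If $\delta_k=1$, it sends its estimate at price $\theta$ over a lossless channel with one-step delay. If $\delta_k=0$, it stays silent. The receiver propagates its latest estimate through the plant model and applies the LQR gain. This receiver is fixed throughout.

### C. Problem statement

Up to an additive constant in the cost, the scheduling problem is the following MDP [1, Lemma 2]. The mismatch evolves as
$$e_{k+1}=(1-\delta_k)Ae_k+\xi_k,$$
where the $\xi_k\sim\mathcal N(0,\Xi)$ are independent. A scheduling law $\gamma$ has cost
$$J(\gamma)=\limsup_{T\to\infty}\frac1T\,\mathbf E\sum_{k<T}\big(\theta\delta_k+(1-\delta_k)q(e_k)\big),$$
where $q(z)=z^\top Mz$ and $M=A^\top\Sigma A$. Let $J^*$ be the optimal cost. The Bellman equation and the VoI are
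$$J^*+h(z)=\min\{\theta+\mathbf Eh(\xi),\ q(z)+\mathbf Eh(Az+\xi)\}, \tag{2}$$
$$\mathrm{VoI}(z)=q(z)+\mathbf Eh(Az+\xi)-\theta-\mathbf Eh(\xi).$$
Our aim is to describe the *silent region*
$$\mathcal S=\{z:\mathrm{VoI}(z)<0\}.$$

Let $N_0=0$ and $N_{k+1}=AN_k+\xi_k$. Without transmissions, the mismatch started at $z$ is $X_k^z=A^kz+N_k$. Define the observability Gramians and the mean noise costs by
$$G_T=\sum_{k<T}(A^k)^\top MA^k,\qquad m_k=\mathbf Eq(N_k)=\mathrm{tr}(G_k\Xi).$$
Both sequences are nondecreasing and start at zero.

**Assumption 1.** The price satisfies $\theta>0$, and $m_k>0$ for some $k$.

This assumption is in force throughout. It excludes only cases in which $J^*=0$.

## III. Main results

### A. Average-cost MDP as a stopping problem

Define
$$\lambda=\inf_\sigma\frac{\theta+\mathbf E\sum_{k<\sigma}q(N_k)}{\mathbf E\sigma}\in[0,\theta], \tag{3}$$
where $\sigma$ ranges over stopping times. Proposition 1 will show that $\lambda=J^*$. The reward for staying silent until $\sigma$, and its optimum over horizon $T$, are
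$$U_\sigma(z)=\mathbf E\sum_{k<\sigma}\big(\lambda-q(X_k^z)\big),\qquad F_T(z)=\max_{\sigma\le T}U_\sigma(z).$$
Set
$$\eta_T=F_T(0),\qquad \bar F_T=\sup_zF_T(z)\in[0,\lambda T].$$
Both sequences are nondecreasing, and (3) gives $\lambda=\eta_1\le\eta_T\le\theta$.

With $F_0=0$, backward induction gives
$$F_{T+1}(z)=\lambda-q(z)+\mathbf EF_T^+(Az+\xi).$$
In particular, $F_T$ is even. An optimal stopping time is
$$\tau_T^z=\min\{k\ge1:F_{T-k}(X_k^z)\le0\}.$$
For every stopping time $\sigma\le\tau_T^z$, the Markov property gives
$$
\begin{aligned}
F_T(z)&=U_\sigma(z)+\mathbf E[F_{T-\sigma}(X_\sigma^z);\sigma<\tau_T^z]\\
&\le U_\sigma(z)+\bar F_T\,\mathbf P(\sigma<\tau_T^z).
\end{aligned}\tag{4}
$$
These facts remain valid in any larger filtration in which each new noise is independent of the past. Expanding the squares also gives
$$U_\sigma(z)+U_\sigma(-z)=2U_\sigma(0)-2\,\mathbf E[z^\top G_\sigma z], \tag{5}$$
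$$U_\sigma(z)+2U_\sigma(0)=3U_\sigma(z/3)-\tfrac23\,\mathbf E[z^\top G_\sigma z]. \tag{6}$$

We do not assume that $F_T$ is largest at the origin. The following weaker property suffices.

**Lemma 1.** For every $T\ge1$, $\bar F_T\le2\eta_T$.

*Proof.* Drive the trajectories from $y$ and $-y$ by the same noise, and let $\sigma=\min(\tau_T^y,\tau_T^{-y})$. The events $\{\sigma<\tau_T^y\}$ and $\{\sigma<\tau_T^{-y}\}$ are disjoint. By (4) and (5),
$$2F_T(y)\le2U_\sigma(0)+\bar F_T\le2\eta_T+\bar F_T.$$
Take the supremum over $y$. ∎

Hence $F_T$ increases to a function $F\le2\theta$, which satisfies
$$F(z)=\lambda-q(z)+\mathbf EF^+(Az+\xi)\le3\theta-q(z). \tag{7}$$

**Proposition 1.** We have $J^*=\lambda>0$ and $\eta_T\uparrow\theta$. The function $h=\theta-F^+$ solves (2), and every bounded measurable solution of (2) gives $\mathrm{VoI}=-F$.

*Proof.* Choose $j$ with $m_j>0$. Some coordinate of $M^{1/2}X_j^z$ is Gaussian with a positive variance that does not depend on $z$. So for each $c$ there is $p_c>0$ such that
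$$\mathbf P(q(X_j^z)>c)\ge p_c\quad\text{for all }z. \tag{8}$$

Telescoping (7) gives
$$U_\sigma(0)\le F(0)-\mathbf E\sum_{1\le k<\sigma}F^-(N_k).$$
Count the indices $i\ge0$ with $ij<\sigma$ and $q(N_{(i+1)j})>4\theta$. By (8), their expected number is at least $p_{4\theta}\mathbf E\sigma/j$. All but at most one of them satisfy $(i+1)j<\sigma$, and each of these contributes at least $\theta$ to the sum. Therefore
$$U_\sigma(0)\le3\theta-\theta p_{4\theta}\mathbf E\sigma/j.$$
If $\sigma$ attains (3) within $\varepsilon$, then $U_\sigma(0)\ge\theta-\varepsilon\mathbf E\sigma$. It follows that $\mathbf E\sigma$ stays bounded as $\varepsilon\to0$. Thus $F(0)=\theta$, which also forces $\lambda>0$.

By (7), $h=\theta-F^+$ now solves (2) with constant $\lambda$. Since $h$ is bounded, summing (2) along trajectories shows that $\lambda=J^*$ and that the minimizing law is optimal.

For another bounded solution, $\tilde F=-\mathrm{VoI}$ satisfies the equality in (7). The function $D=|\tilde F^+-F^+|$ is bounded, vanishes where $q$ exceeds some constant $c$, and satisfies $D(z)\le\mathbf ED(Az+\xi)$. Iterating $j$ times and using (8) gives $\sup D\le(1-p_c)\sup D$. Hence $D=0$ and $\tilde F=F$. ∎

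### B. Gramian structure of the optimal law

The next lemma bounds the reward of an arbitrary stopping rule by the threshold at its own random duration. Its proof uses the standard doubling device with a random offset, see [14].

**Lemma 2.** For every $z$ and every stopping time $\sigma$,
$$U_\sigma(z)\le2\mathrm e\,\mathbf E[\eta_\sigma].$$

*Proof.* Let $\sigma\le T$ and fix $u\in[0,1)$. Partition $\{0,\dots,T-1\}$ into the intervals
$$I_j=\{k:\mathrm e^{j+u-1}<\eta_{k+1}\le\mathrm e^{j+u}\},\qquad j\in\mathbb Z.$$
Suppose that $I_j=\{a,\dots,b\}$ is nonempty. Reward is collected in $I_j$ only if $\sigma>a$, and then for at most $b+1$ steps. By the Markov property and Lemma 1, its expectation is at most
$$\bar F_{b+1}\mathbf P(\sigma>a)\le2\mathrm e^{j+u}\,\mathbf P(\eta_\sigma>\mathrm e^{j+u-1}).$$
Summing over $j$ and integrating over $u$ yields
$$U_\sigma(z)\le2\,\mathbf E\int_{-\infty}^{1+\ln\eta_\sigma}\mathrm e^s\,ds=2\mathrm e\,\mathbf E[\eta_\sigma].\qquad∎$$

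Define the union of Gramian ellipsoids
$$\mathcal E=\bigcup_{T\ge1}\{z:z^\top G_Tz<\eta_T\}. \tag{9}$$

**Theorem 1.** Under Assumption 1, for every dimension, every system matrix and every $z$,
$$\tfrac23\inf_{T\ge1}\big(z^\top G_Tz-9\mathrm e\,\eta_T\big)\ \le\ \mathrm{VoI}(z)\ \le\ \inf_{T\ge1}\big(z^\top G_Tz-\eta_T\big). \tag{10}$$
Consequently,
$$\mathcal E\ \subseteq\ \mathcal S\ \subseteq\ 3\sqrt{\mathrm e}\,\mathcal E\ \subseteq\ 5\mathcal E.$$

*Proof.* Apply (5) with $\sigma=\tau_T^0$. Since $F_T$ is even and $G_\sigma\preceq G_T$, we obtain
$$F(z)\ge F_T(z)\ge\eta_T-z^\top G_Tz.$$
This is the upper bound in (10).

For the lower bound, fix $T$ and an auxiliary point $y$. Drive three trajectories, started at $z$, $y$ and $-y$, by the same noise. Stop all of them at
$$\sigma=\min(\tau_T^z,\tau_T^y,\tau_T^{-y}).$$
At most two of the three optimal times exceed $\sigma$. Adding the three instances of (4) and using (5) therefore gives
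$$F_T(z)+2F_T(y)\le U_\sigma(z)+2U_\sigma(0)+2\bar F_T.$$
By (6) and Lemma 2,
$$
\begin{aligned}
U_\sigma(z)+2U_\sigma(0)&\le\mathbf E\big[6\mathrm e\,\eta_\sigma-\tfrac23z^\top G_\sigma z\big]\\
&\le\tfrac23\sup_{t\ge1}\big(9\mathrm e\,\eta_t-z^\top G_tz\big).
\end{aligned}
$$
The last expression does not depend on $y$. Taking the supremum over $y$ cancels the term $2\bar F_T$. Letting $T\to\infty$ proves the lower bound. The inclusions follow by comparing signs in (10). ∎

**Remark 1.** The shapes of the ellipsoids depend only on $A$ and $M$. The noise covariance and the price enter only through the scalar sequence $\eta_T$. Theorem 1 concerns the location of the optimal boundary. It is not a bound on the average cost of a dilated trigger.

### C. Threshold structure along rays

Theorem 1 already shows that $\mathcal S$ is star-shaped up to a constant. The classical device of rotating independent Gaussian copies gives a smaller constant.

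**Proposition 2.** For every $z$ and $|t|\le1/\sqrt3$,
$$\mathrm{VoI}(tz)\le t^2\,\mathrm{VoI}(z).$$
Hence each ray $\{sz:s\ge0\}$ has a threshold $r\in(0,\infty]$ such that the optimal law is silent for $s<r$ and transmits for $s>\sqrt3\,r$.

*Proof.* Fix $T$ and $y$, and put $\varepsilon=\bar F_T-F_T(y)$. Take independent trajectories $X^1,X^2,X^3$ started at $z,y,y$. Let $\tau_i$ be their optimal stopping times, and set
$$\sigma=\min_i\tau_i,\qquad U^i=\mathbf E\sum_{k<\sigma}\big(\lambda-q(X_k^i)\big).$$
By (4),
$$U^2,U^3\ge-\varepsilon,\qquad U^1+U^2+U^3\ge F_T(z)-2\varepsilon.$$

Let $c=(1-t^2)/2$, so that $c\ge t^2$. The process $X=tX^1+\sqrt c\,(X^2-X^3)$ starts at $tz$ and has noise covariance $\Xi$. Expand $\mathbf E[q(X_k);\sigma>k]$. The cross terms involving $X^1$ cancel, because the other two copies are exchangeable. The remaining cross term is
$$-2c\,\mathbf P(\tau_1>k)\;q\big(\mathbf E[X_k^2;\tau_2>k]\big)\le0.$$
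Therefore
$$F_T(tz)\ge t^2U^1+c(U^2+U^3)\ge t^2F_T(z)-2c\varepsilon.$$
Choose $y$ so that $\varepsilon\to0$, and then let $T\to\infty$. For the last statement, take $r=\inf\{s\ge0:sz\notin\mathcal S\}$. ∎

### D. Computing the thresholds

The numbers $\eta_T$ are still values of stopping problems. We now replace them by quantities of the uncontrolled noise process. Let
$$J_{\rm p}=\inf_{T\ge1}\frac1T\Big(\theta+\sum_{k<T}m_k\Big),\qquad Y_T=\max_{1\le k\le T}N_k^\top G_{T-k}N_k.$$
Here $J_{\rm p}$ is the best cost of periodic scheduling, and $\mathbf EY_T$ can be estimated by forward simulation. Define
$$\hat\eta_T=\min\Big\{\theta,\ \ \mathbf EY_T+\sum_{k<T}(J_{\rm p}-m_k)^+\Big\}.$$

**Theorem 2.** Under Assumption 1, $\hat\eta_T/220\le\eta_T\le\hat\eta_T$ for every $T\ge1$. If $\hat{\mathcal E}$ is defined by (9) with thresholds $\hat\eta_T$, then
$$\tfrac1{15}\hat{\mathcal E}\subseteq\mathcal S\subseteq5\hat{\mathcal E}.$$

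The proof uses the S-inequality of Latała and Oleszkiewicz [15]. Let $\omega$ be a standard normal scalar, $\mu$ a centered Gaussian measure, and $\mathcal K$ a closed symmetric convex set with $\mu(\mathcal K)=\mathbf P(|\omega|\le1)$. Then $\mu(t\mathcal K)\ge\mathbf P(|\omega|\le t)$ for all $t\ge1$.

*Proof.* Let $\sigma\le T$. Given the past at time $\sigma$, the conditional mean of $\sum_{k=\sigma}^{T-1}q(N_k)$ is $N_\sigma^\top G_{T-\sigma}N_\sigma+\sum_{k<T-\sigma}m_k$. Hence
$$U_\sigma(0)=\mathbf E\Big[N_\sigma^\top G_{T-\sigma}N_\sigma-\sum_{k=T-\sigma}^{T-1}(m_k-\lambda)\Big]. \tag{11}$$
Since $\lambda\le J_{\rm p}$ and $\eta_T\le\theta$, this gives $\eta_T\le\hat\eta_T$. Deterministic stopping times and the monotonicity of $m_k$ also give
$$\sum_{k<T}(\lambda-m_k)^+\le\eta_T. \tag{12}$$

*Step 1.* Put $\Delta_T=\sum_{k<T}(m_k-\lambda)$. We claim that
$$\eta_T<\theta/50\quad\Longrightarrow\quad\mathbf EY_T\le45\,\eta_T\ \text{ and }\ \Delta_T\le7.5\,\eta_T. \tag{13}$$

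For $H\ge T$, apply (4) at $\pm y$ with horizon $H$ and $\sigma=\min(\tau_H^y,\tau_H^{-y},T)$. Together with (5), this gives
$$2F_H(y)\le2U_\sigma(0)+\bar F_H\big(2-\mathbf P(\sigma<T)\big).$$
Recall that $\bar F_H\ge\eta_H\to\theta$. Taking $H$ large and $y$ nearly maximizing, we obtain, for any $\varepsilon>0$, a stopping time $\sigma\le T$ with
$$\eta_T\ge U_\sigma(0)\ge\tfrac\theta2\,\mathbf P(\sigma<T)-\varepsilon.$$
For small $\varepsilon$, it satisfies $\mathbf P(\sigma<T)\le0.04$ and $U_\sigma(0)\ge-\varepsilon$.

If $Y_T=0$ almost surely, put $a=0$. Otherwise $\sqrt{Y_T}$ is a nonzero seminorm of a standard Gaussian vector, and we choose $a$ with $\mathbf P(Y_T\le a)=\mathbf P(|\omega|\le1)$. The S-inequality gives $\mathbf P(Y_T>as)\le\mathbf P(\omega^2>s)$ for $s\ge1$. Since $\mathbf E(\omega^2-1)^+<0.5$ and $\mathbf E(\omega^2-4)^+<0.08$,
$$\mathbf EY_T\le1.5a,\qquad\mathbf E[Y_T;\sigma<T]\le0.04\cdot4a+0.08a=0.24a.$$
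If $\Delta_T>0$, every tail sum in (11) is nonnegative, because $m_k$ is nondecreasing. Then (11) gives $-\varepsilon\le0.24a-0.96\Delta_T$. Thus $\Delta_T\le a/4$ in all cases.

Next, stop at the first $k$ with $N_k^\top G_{T-k}N_k>a$, or at $T$ if there is none. Using (11), (12) and $\mathbf P(|\omega|>1)>0.317$,
$$\eta_T\ge0.317a-\sum_{k<T}(m_k-\lambda)^+\ge0.317a-\Delta_T-\eta_T.$$
It follows that $a\le30\,\eta_T$, which proves (13).

*Step 2.* If $\eta_T\ge\theta/50$, then $\hat\eta_T\le50\,\eta_T$. Otherwise let $H\ge T$ be the last index with $\eta_H<\theta/50$. Applying (13) at $H$ gives
$$H(J_{\rm p}-\lambda)\le\theta+\Delta_H\le1.15\,\theta.$$
Split $\{0,\dots,H\}$ into an initial block of length $T$ and at most $H/T$ further blocks of length at most $T$. By Lemma 1,
$$\theta/50\le\eta_{H+1}\le\eta_T+2\eta_TH/T\le3\eta_TH/T.$$
Combining the two displays gives $T(J_{\rm p}-\lambda)\le172.5\,\eta_T$. By (12) and (13),
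$$\hat\eta_T\le(45+1+172.5)\,\eta_T\le220\,\eta_T.$$
The inclusions follow from Theorem 1 and $\sqrt{220}<15$. ∎

### E. Number of quadratic forms

Call a plant *elementary* if
$$A=\tfrac1{n+1}\mathrm{diag}(1,\dots,n),\quad B=C=I,\quad V=0,\quad Q,R,W,\Sigma\succ0.$$
The next lemma, proved in the Appendix, embeds finite stopping problems in such plants.

**Lemma 3.** Let $H\ge2$ and $0<\varepsilon<1$. For $0\le k<H$, let $Z_k\in\mathbb R^{p\times d}$ and $g_k\in\mathbb R^p$, with $\sum_k|g_k|^2\le\varepsilon$. Let $\omega_j$ be independent standard normal variables, with $\omega_j$ revealed at time $j$, and put
$$\Phi(s)=\max_{\sigma\le H}\mathbf E\sum_{k<\sigma}\Big(1-\Big|Z_ks+\sum_{j=1}^kg_{k-j}\omega_j\Big|^2\Big).$$
There are an elementary plant of order $(d+2)H$, with price $\theta=H$, and an injective linear map $\Pi$ such that
$$|J^*-1|\le2\varepsilon,\qquad|\mathrm{VoI}(\Pi s)+\Phi(s)|\le3H\varepsilon\quad\text{for }|s|\le1.$$
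For rational data, the plant and $\Pi$ are rational and computable in polynomial time.

**Theorem 3.**

1. Under Assumption 1, for every $\kappa>5$ there is a union $\mathcal U$ of at most
$$1+\frac{\ln(\theta/J^*)}{2\ln(\kappa/5)}$$
ellipsoids from (9) such that $\mathcal U\subseteq\mathcal S\subseteq\kappa\mathcal U$.
2. For every $\kappa\ge1$ and integer $r\ge2$, there are an elementary plant and a price with
$$r\ge1+\frac{\ln(\theta/J^*)}{2\ln(6\kappa)}$$
for which no union $\mathcal U$ of fewer than $r$ convex sets satisfies $\mathcal U\subseteq\mathcal S\subseteq\kappa\mathcal U$.

*Proof.* For 1), put $\rho=\kappa/5$. Group the horizons according to the interval $[J^*\rho^{2j},J^*\rho^{2j+2})$ that contains $\eta_T$, and keep the smallest horizon in each group. Since $J^*\le\eta_T\le\theta$, the number of groups satisfies the stated bound. If $z^\top G_Tz<\eta_T$ and $t$ represents the group of $T$, then
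$$z^\top G_tz\le z^\top G_Tz<\rho^2\eta_t.$$
Thus $\mathcal U\subseteq\mathcal E\subseteq\rho\,\mathcal U$, and Theorem 1 applies.

For 2), let $u_1,\dots,u_r$ be the standard basis of $\mathbb R^r$, and set
$$L=\lceil32\kappa^2\rceil,\qquad T_j=L^{j-1},\qquad P_j=LI-(L-1)u_ju_j^\top.$$
Then $T_jP_j\preceq T_{j+1}P_{j+1}$. Apply Lemma 3 with $H=T_r$, $g_k=0$, a sufficiently small $\varepsilon$, $Z_0^\top Z_0=P_1$, and
$$Z_k^\top Z_k=\frac{T_{j+1}P_{j+1}-T_jP_j}{T_{j+1}-T_j}\qquad(T_j\le k<T_{j+1}).$$
The accumulated reward is deterministic and is affine in time between consecutive $T_j$. Hence
$$\Phi(s)=\max_j\,T_j(1-s^\top P_js).$$
Moreover, $\theta/J^*\le L^{r-1}/(1-2\varepsilon)\le(6\kappa)^{2(r-1)}$.

Since $\Phi(u_j/2)\ge3/4$, all the points $\Pi u_j/2$ are silent. Suppose that $\mathcal U\subseteq\mathcal S\subseteq\kappa\mathcal U$ and that $\mathcal U$ has fewer than $r$ convex pieces. Two of the points $\Pi u_j/(2\kappa)$ then lie in the same piece. Their midpoint is $\Pi s$, with $s=(u_i+u_j)/(4\kappa)$, and it must be silent. However, $s^\top P_ls\ge L/(16\kappa^2)\ge2$ for every $l$. Thus $\Phi(s)\le-1$, a contradiction. ∎

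**Remark 2.** With $r=2$, Theorem 3 gives diagonal stable plants whose silent regions are arbitrarily far from convex. The quasi-convexity claim and Theorem 3 of [1] therefore do not hold as stated. The argument there identifies a sublevel set of the VoI with a sublevel set of its quadratic term. This would require the continuation cost to be constant along the boundary, which it need not be.

### F. Complexity of the exact law

The following lemma is proved in the Appendix.

**Lemma 4.** From a quantified Boolean formula, one can compute in polynomial time rational affine functions $\ell_k(\omega_1,\dots,\omega_k)$, $0\le k<H$, with the following property. For independent standard normal $\omega_j$ revealed in order, the value
$$v^*=\max_{\sigma\le H}\mathbf E\sum_{k<\sigma}\ell_k$$
is at least $1/4$ if the formula is true and at most $-1/4$ if it is false.

**Theorem 4.** Given a rational elementary plant of unrestricted order, a rational price and a rational mismatch $z$, deciding whether $\mathrm{VoI}(z)\ge0$ is PSPACE-hard. This remains true under the promise that $\mathrm{VoI}(z)\ne0$.

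*Proof.* Deciding quantified Boolean formulas is PSPACE-complete [16]. Write the functions of Lemma 4 as $\ell_k=\alpha_k+\sum_{j=1}^k\beta_{kj}\omega_j$, and put $c_k=\frac12\sum_j\beta_{kj}^2$. Let $u_*,u_0,\dots,u_{H-1}$ be the standard basis of $\mathbb R^{H+1}$. For a small rational $t>0$, apply Lemma 3 with $d=1$, $\varepsilon=Ht^4$, and
$$g_k=t^2u_k,\qquad Z_k=(1-t^2c_k-t^3\alpha_k)u_*-t\sum_{j=1}^k\beta_{kj}u_{k-j}.$$
At $s=1$, the reward at step $k$ equals
$$2t^3\ell_k-t^4\Big((c_k+t\alpha_k)^2+\sum_{j=1}^k\omega_j^2\Big).$$
Consequently, $z=\Pi(1)$ satisfies $|\mathrm{VoI}(z)+2t^3v^*|\le Kt^4$, where
$$K=3H^2+\sum_{k<H}\big((c_k+|\alpha_k|)^2+k\big).$$
Take $t=1/(4K)$, which has polynomially many digits. Then $\mathrm{VoI}(z)$ is negative for a true formula and positive for a false one. Since PSPACE is closed under complement, the claim follows. ∎

**Remark 3.** The VoI in this reduction is exponentially small. Theorem 4 concerns exact decisions and does not rule out efficient laws with nearly optimal cost.

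## IV. Examples

**Example 1.** Suppose that $A^\top MA\succeq M$. Then $G_T\succeq TM$, while $\eta_T\le TJ^*$. The first ellipsoid in (9) therefore contains all the others, and
$$\{z:q(z)<J^*\}\subseteq\mathcal S\subseteq\{z:q(z)<9\mathrm e\,J^*\}.$$
For these plants, the quadratic form proposed in [1] is correct up to a universal dilation.

**Example 2.** For the scalar random walk $A=M=\Xi=1$, Example 1 gives $\mathcal E=\{z:z^2<J^*\}$. Theorem 2 with $T=1$ shows that $J^*\to\infty$ as $\theta\to\infty$.

Let $b_t$ be a Brownian motion started at $u\in(-\sqrt3,\sqrt3)$, and let $\tau$ be its exit time from that interval. Itô's formula gives
$$\mathbf E\int_0^\tau(1-b_t^2)\,dt=\tfrac16(3-u^2)^2>0.$$
Truncate $\tau$ at a large constant and apply Donsker's theorem. This shows that $u\sqrt{J^*}\in\mathcal S$ for all large $\theta$. The best universal dilation in Theorem 1 thus lies between $\sqrt3$ and $3\sqrt{\mathrm e}$.

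## V. Conclusion

For average-cost LQG scheduling with a lossless channel and a fixed linear receiver, we described the optimal silent region in every dimension up to a universal dilation. The description uses observability Gramians and one scalar sequence of thresholds, which has an explicit constant-factor approximation. For a fixed dilation above five, the worst-case number of quadratic tests is logarithmic in $\theta/J^*$. Exact evaluation of the law is PSPACE-hard even for diagonal stable plants. The best dilation constant remains open.

## VI. Appendix

### Proof of Lemma 3

Let $n=(d+2)H$, and take $A$ as in the definition of an elementary plant. Put $b_i=A^{iH}\mathbf 1$ for $0\le i\le d+1$, where $\mathbf 1$ is the all-ones vector. The vectors $A^kb_i$, $0\le k<H$, are the columns of an invertible Vandermonde matrix. We may therefore define $D\in\mathbb R^{p\times n}$ as follows:

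- $DA^kb_0=g_k$.
- For $1\le i\le d$, $DA^kb_i$ is column $i$ of $Z_k$.
- $DA^kb_{d+1}$ is zero for $k<H-1$ and is the first unit vector for $k=H-1$.

Set $\Pi=[b_1\ \cdots\ b_d]$, $\theta=H$, $K=4H^2/\varepsilon$, and
$$M=D^\top D+\nu^2I,\qquad\Xi=b_0b_0^\top+K^2b_{d+1}b_{d+1}^\top+\nu^2I,$$
where $\nu\in(0,1)$ is chosen below.

The first coordinate of $DX_H^z$ is Gaussian with variance at least $K^2$. The recursions for $F$ and $F_H$, the bound $F\le2\theta$, and (7) give
$$0\le F(z)-F_H(z)\le\mathbf EF^+(X_H^z)\le2\theta\sqrt{3\theta}/K\le\varepsilon. \tag{14}$$

Realize the noise as $\xi_{j-1}=\omega_jb_0+K\omega_j'b_{d+1}+\nu\omega_j''$, with independent standard Gaussian terms. For $\nu=0$ and $k<H$,
$$DX_k^{\Pi s}=Z_ks+\sum_{j=1}^kg_{k-j}\omega_j.$$
Observing the additional independent noises does not change the stopping value $\Phi$. For $|s|\le1$, switching on $\nu$ changes the first $H$ stage costs by at most $K'\nu$ in total expected absolute value. Expanding the squares gives such a constant $K'$ with polynomially many digits. Choose $\nu\le\varepsilon/K'$. Then
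$$|F(\Pi s)-\Phi(s)|\le2\varepsilon+H|\lambda-1|.$$

At $s=0$ we have $\sum_{k<H}m_k\le(H+1)\varepsilon$, so
$$\lambda H-(H+1)\varepsilon\le F_H(0)\le\lambda H.$$
Since $F(0)=H$, inequality (14) gives $|\lambda-1|\le2\varepsilon$. Both claimed estimates follow.

It remains to realize $M$ and $\Xi$ by a plant. Put $\Sigma=A^{-1}MA^{-1}$, $P=A^{-1}\Sigma A^{-1}$ and $c=1+\mathrm{tr}P$. Choose $B=C=I$, $V=0$, $W=\Xi$, and
$$R=c^2P^{-1}-cI\succ0,\qquad Q=c(I-A^2)+\Sigma\succ0.$$
Then $S=cI$ solves (1). The sensor observes the state exactly, so the mismatch noise has covariance $W=\Xi$. For rational data, every step is polynomial-time rational linear algebra. ∎

### Proof of Lemma 4

A *program* starts from an affine function and applies a list of operations to the current function $f$. All coefficients are rational, and new variables may enter at any step. The *basic operations* are $f\mapsto cf+\ell$ and $f\mapsto\max(f,\ell)$, where $c>0$ and $\ell$ is affine. Write $s$ for one variable and $y$ for the others. We use four further operations:

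- **Sum:** $f\mapsto f(y,0)+f(y,1)$.
- **Add:** $f\mapsto f+g$, where $g$ is the maximum of a list of affine functions.
- **Int:** $f\mapsto\int_0^1f(y,s)\,ds$.
- **Gauss:** $f\mapsto\mathbf E[\max(f,\ell)(y,\rho\omega)]$, where $\rho>0$ and $\omega$ is standard normal.

We encode the formula using Sum and Add, and then eliminate Sum, Add and Int in turn.

*Step 1: encoding the formula.* Any function $g:\{0,1\}^j\to\{-1,0\}$ satisfies
$$g(y)=\max_{a\in\{0,1\}^j}\Big(g(a)-\sum_i|y_i-a_i|\Big).$$
Each expression in this maximum is affine on the unit cube. Thus Add can subtract any indicator that depends on at most four bits.

Let the formula have $N$ quantified variables, followed by a circuit of fan-in at most two. Let $f_k(x,r)$ be the indicator that the formula has truth value $r$ when its first $k$ variables are fixed to $x$. With $u$ ranging over assignments to the internal gates and $r$ assigned to the output gate,
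$$f_N(x,r)=\sum_u\big(1-\text{number of violated gates}\big)^+.$$
Let $\circ$ be conjunction if quantifier $k+1$ is universal, and disjunction otherwise. Then
$$\phi(x,r_0,r_1):=\sum_{b,r'}\big(f_{k+1}(x,b,r')-\mathbf 1\{r'\ne r_b\}\big)^+$$
equals $f_{k+1}(x,0,r_0)+f_{k+1}(x,1,r_1)$. Hence
$$f_k(x,r)=\sum_{r_0,r_1}\big(\phi(x,r_0,r_1)-1-\mathbf 1\{r\ne r_0\circ r_1\}\big)^+.$$
Finally, $\sum_r(f_0(r)+r-1)^+-\frac12$ equals $\frac12$ for a true formula and $-\frac12$ for a false one. Each expression uses the preceding function once, so this is a program of polynomial size.

*Error control.* In each of the next three steps, choose $\Lambda$ to exceed by at least one the bounds and Lipschitz constants, on the unit cube, of all functions in the old program. It has polynomially many digits.

Suppose that the new current function $\tilde f$ is within $\beta\le1$ of the old function $f$ on the cube. We show that each replacement leaves an error of at most $2\beta+\delta$, where $\delta$ can be made exponentially small using parameters with polynomially many digits. The total error amplification through the program is at most exponential in its size. Each step can therefore keep all errors, including that of the final value, below $1/12$.

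For a large parameter $K$, put $\psi(s)=K\max(-s,s-1)$.

*Step 2: eliminating Sum.* For $D\ge2\Lambda$ and $K\ge4D$, replace Sum by
$$\frac KD\int_0^1\big(\tilde f(y,s)+\psi(s)+D\big)^+ds-D.$$
The integrand vanishes unless $s$ is within $2D/K$ of an endpoint $b\in\{0,1\}$. There,
$$|\tilde f(y,s)-f(y,b)|\le\beta':=\beta+2\Lambda D/K.$$
The contribution of that endpoint to the scaled integral therefore lies between the two values of
$$\frac{(a+D)^2}{2D}=\frac D2+a+\frac{a^2}{2D},\qquad a=f(y,b)\pm\beta'.$$
Here $|a|\le2\Lambda$. The total error is at most $2\beta+4\Lambda D/K+4\Lambda^2/D$. Choose $D$ large and then $K$ large.

*Step 3: eliminating Add.* For a new variable $s$ and $K\ge2\Lambda$,
$$2\int_0^1\max\big(\tilde f,\ g+K(2s-1)\big)\,ds-\frac K2=\tilde f+g+\frac{(\tilde f-g)^2}{2K}.$$
The left side uses only basic operations and Int. Its error is at most $\beta+2\Lambda^2/K$.

*Step 4: eliminating Int.* The new functions are defined for all real arguments. Suppose that $\tilde f$ is globally $L$-Lipschitz in $s$, and let $K\ge2L$. For $y$ in the cube, the function
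$$\max(\tilde f,\psi)-\psi^+-\tilde f\,\mathbf 1_{[0,1]}(s)$$
takes values in $[0,\Lambda]$ and vanishes at distance more than $2\Lambda/K$ from $\{0,1\}$. Hence
$$\rho\sqrt{2\pi}\,\Big(\mathbf E[\max(\tilde f,\psi)(y,\rho\omega)]-\mathbf E\psi^+(\rho\omega)\Big)$$
differs from $\int_0^1f\,ds$ by at most $\beta+\Lambda/(2\rho^2)+8\Lambda^2/K$.

This expression uses only basic operations and Gauss. For $\rho\ge1$, the constants $\sqrt{2\pi}$ and $\mathbf E\psi^+(\rho\omega)$ can be replaced by sufficiently accurate rationals in polynomial time, using their rapidly convergent series.

Since $\psi$ involves only the eliminated variable, a replacement multiplies the Lipschitz constants in the other variables by at most $3\rho$, independently of $K$. We can thus choose $\rho$ first, obtain one bound $L$ with polynomially many digits for the whole program, and choose $K$ last.

*Step 5: the stopping problem.* Only basic operations and Gauss remain. Positive scalars can be moved inside expectations and positive parts, and
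$$\mathbf E[\max(f,\ell)(y,\rho\omega)]=\ell(y,0)+\mathbf E[(f-\ell)^+(y,\rho\omega)].$$
A plain maximum is the same operation with a dummy variable. The final value therefore has the form
$$\ell_0+\mathbf E_{\omega_1}\Big(\ell_1+\mathbf E_{\omega_2}\big(\ell_2+\cdots+\mathbf E_{\omega_{H-1}}\ell_{H-1}^+\cdots\big)^+\Big)^+,$$
with rational affine functions $\ell_k(\omega_1,\dots,\omega_k)$ of polynomial total size. By backward induction, this is $v^*$. It differs from the value $\pm\frac12$ of Step 1 by at most $\frac14$. ∎
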